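# Lower Bounds on Velocity Turnpike Rates in Optimal Control Problems for Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict dissipativity limits the time that optimal motions spend away from a trim. For the double integrator, the distance to the trim is even of order $1/T$ in the horizon $T$. We determine how far this hyperbolic rate extends in unconstrained rest-to-rest problems for control-affine mechanical systems with translation symmetry. We assume a cost that is quadratic in the input, quadratic strict dissipativity at rest, a growth bound, a controllable linearization of the velocity dynamics, and reachable displacements that span the configuration space. Then the hyperbolic velocity turnpike holds if and only if the system is fully actuated. Otherwise, no rate $T^{-\alpha}$ with $\alpha>1/2$ holds uniformly on bounded sets of targets. If the underactuated dynamics are odd, there is no uniform rate at all: for suitable bounded, horizon-dependent targets, every optimal solution waits near rest for a fixed fraction of the horizon at both ends and performs a maneuver of non-vanishing size in between. Examples are given, including one in which the maneuver is located exactly.

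## 1 Introduction

Motions of mechanical systems with symmetry can be planned by concatenating trims, i.e. controlled relative equilibria, with short maneuvers [9]. Turnpike theory suggests where the maneuvers of an optimal motion should be. There is one at the beginning and one at the end, with a long stay near an optimal trim in between.

Faulwasser, Flaßkamp, Ober-Blöbaum, and Worthmann formalized this picture in two ways [5, 6]. Their *measure-based* velocity turnpike bounds the total time spent away from the trim, and [6] links it to strict dissipativity. Their *hyperbolic* velocity turnpike is the stronger pointwise bound $C/T$ outside two boundary layers. It is derived in [5, 6] for the double integrator.

Pighin and Sakamoto [12] extended this example to a class of controllable linear-quadratic problems. The closest nonlinear result is Trélat's linear turnpike theorem [15]. It assumes, among other things, at least as many inputs as cyclic variables, and its proof has to exclude what Trélat calls "sliding bumps". Further sufficient conditions for systems with symmetry are given in [7, 8], and [16] surveys the field. Structural necessary conditions are known for steady-state turnpikes of linear systems [12, 14]. We know of no general lower bound on the pointwise rate for nonlinear underactuated systems with a prescribed terminal position.

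The present paper provides such bounds. We consider unconstrained rest-to-rest problems for control-affine systems. The main hypotheses, collected in Assumption 1, are quadratic strict dissipativity at rest, a controllable linearization of the velocity dynamics, and reachable displacements that span the configuration space. Under this assumption we prove the following for underactuated systems.

- For generic fixed targets in any open set on which the long-horizon value function is finite and continuous, the incoming and leaving arcs vanish as $T\to\infty$, while the cost does not (Theorem 7).
- If the dynamics are odd, or more generally if some maneuver is more efficient than all infinitesimal oscillations, then interior bumps do occur. For suitable bounded targets depending on $T$, they have size of order one and distance of order $T$ from both ends (Theorem 10).
- In all cases, no rate $T^{-\alpha}$ with $\alpha>1/2$ holds uniformly on bounded sets of targets. Hence the hyperbolic turnpike characterizes full actuation (Theorem 12 and Corollary 13).

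The sufficiency of full actuation is essentially due to [15]. We include a proof because our hypotheses differ.

Several tools are borrowed. Deriving decay by comparison with trajectories that rest at the turnpike is standard [3, 4]. Our frequency condition is a variant of the $\pi$-test of periodic control [2]. Touching a value function from below at a dense set of points is a device from sub-Riemannian geometry [1, 13]. The alternative between bumps and spread-out oscillations is in the spirit of concentration-compactness [10]. The main additional ingredient is Lemma 6, which shows that a motion that gains little from an earlier start must leave rest very slowly.

Section 2 fixes the setting. Section 3 treats the delayed start and Section 4 the interior maneuvers. The characterization follows in Section 5, examples in Section 6, and conclusions in Section 7.

## 2 Preliminaries

### 2.1 Mechanics, Symmetry, and Actuation

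We consider translation-invariant systems
$$\dot q=h(v,u),\qquad \dot v=f(v,u) \tag{1}$$
with $q\in\mathbb R^p$, $v\in\mathbb R^n$, $u\in\mathbb R^m$, and a stage cost $\ell(v,u)$. This is the framework of [15]. The mechanical systems of [6] are the special case
$$\dot q=v,\qquad \dot v=f(v,u). \tag{2}$$

Write $y=(v,u)$. A *transfer* is a solution of $\dot v=f(v,u)$ on a compact interval, with $u\in L^2$ and $v=0$ at both ends. We extend transfers by zero to $\mathbb R$. The cost, the displacement, and the energy on a set $I$ are
$$J(y)=\int\ell(y)\,dt,\qquad D(y)=\int h(y)\,dt,\qquad \mathcal E(I)=\int_I|y|^2\,dt .$$

**Assumption 1.** The following conditions hold throughout.

- **(A1)** The maps $f,h$ are affine in $u$, and $\ell$ is a polynomial of degree two in $u$. All coefficients are $C^3$ in $v$. Moreover, $f,h,\ell$ vanish at $y=0$, and $\ell(y)\ge c_0|y|^2$ for some $c_0>0$.
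- **(A2)** $v\cdot f(v,u)\le C_0(1+|v|^2)|y|^2$ for some $C_0$.
- **(A3)** The pair $(A,B)=(f_v(0),f_u(0))$ satisfies the Kalman rank condition.
- **(A4)** The displacements of transfers span $\mathbb R^p$. □

The inequality in (A1) is strict dissipativity at the rest trim with zero storage. If it holds for $\ell-\nabla S\cdot f$ with a smooth storage function $S(v)$, we may use that cost instead, since $J$ is unchanged.

The letters $c,C$ denote positive constants that are independent of the horizon and may change from line to line. For $v$ in a bounded set, (A1) gives
$$|f|+|h|\le C|y|,\qquad \ell\le C|y|^2,\qquad |f(y)-f'(0)y|+|h(y)-h'(0)y|\le C|v||y| . \tag{3}$$

**Definition 2 (Full actuation).** The space of *infinitesimal trim velocities* is $X=h'(0)\ker f'(0)\subseteq\mathbb R^p$, and $\Pi$ denotes the orthogonal projection onto it. System (1) is *fully actuated* if $X=\mathbb R^p$ and *underactuated* otherwise. □

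For system (2) we have $X=\{v:Av\in\operatorname{im}B\}$. Thus $X=\mathbb R^n$ means $\operatorname{im}A\subseteq\operatorname{im}B$. By (A3), this is equivalent to the usual condition $\operatorname{rank}B=n$.

Let $\lambda\in X^\perp$. The functional $\lambda\cdot h'(0)$ vanishes on $\ker f'(0)$, and $f'(0)$ is onto by (A3). So the functional equals $\pi_\lambda\cdot f'(0)$ for a unique vector $\pi_\lambda$, which is linear in $\lambda$. Put $N_\lambda=\lambda\cdot h-\pi_\lambda\cdot f$. Since $\int f\,dt=0$ along transfers,
$$\lambda\cdot D(y)=\int N_\lambda(y)\,dt,\qquad |N_\lambda(y)|\le C|\lambda||v||y|\quad\text{for bounded }v. \tag{4}$$
Displacements outside $X$ are therefore a purely nonlinear effect.

**Lemma 3 (Local steering).** *There are $r_0,C>0$ with the following properties.*

*(a) Let $v_0,v_1\in\mathbb R^n$ and $\eta\in X$ satisfy $r=|v_0|+|v_1|+|\eta|\le r_0$. Then there is a solution on $[0,1]$ from $v_0$ to $v_1$ with $\Pi\int_0^1h\,dt=\eta$ and $\|y\|_\infty\le Cr$.*

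*(b) Let $y^0$ solve $\dot v=Av+Bu$ on $[0,1]$ with $r=\|y^0\|_\infty\le r_0$. Then there is a solution $y$ of $\dot v=f(v,u)$ with the same end values of $v$ and with $\|y-y^0\|_\infty\le Cr^2$.*

*Proof.* Linearize the system with state $(v,\Pi q)\in\mathbb R^n\times X$. The Hautus test holds at nonzero complex numbers by (A3). It holds at zero because $f'(0)$ is onto and $h'(0)$ maps $\ker f'(0)$ onto $X$.

The endpoint map $(v_0,u)\mapsto(v(1),\Pi\int_0^1h\,dt)$ is $C^2$ near the origin of $\mathbb R^n\times L^\infty$, and we have just shown that its derivative in $u$ is onto there. By the implicit function theorem, for small $(v_0,u)$ any small change $\zeta$ of the endpoint can be achieved by changing $u$ by at most $C|\zeta|$ in $L^\infty$.

For (a), start from $u=0$, so that $|\zeta|\le Cr$. For (b), start from the initial value and input of $y^0$. The resulting solution differs from $y^0$ by $O(r^2)$, so that $|\zeta|\le Cr^2$. ∎

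We call the solutions in (a) *connecting arcs*. Unless stated otherwise, $\eta=0$.

### 2.2 Turnpikes in Rest-to-Rest Problems

For a target $d=q_T-q_0$ and a horizon $T$, consider the Optimal Control Problem
$$\mathrm{OCP}(d,T):\qquad\text{minimize } J(y)\ \text{ over all transfers on }[0,T]\text{ with }D(y)=d .$$
Its value $V_T(d)\in[0,\infty]$ is non-increasing in $T$, because waiting at rest is free. We write $W(d)=\lim_{T\to\infty}V_T(d)$.

**Lemma 4 (Bounds and existence).** *For every $M$ there is $C$ such that all transfers with $J\le M$ satisfy*
$$\sup_I|v|^2\le C\,\mathcal E(I)\quad\text{for every interval } I\subseteq\mathbb R\text{ with }|I|\ge1. \tag{5}$$
*Every feasible $\mathrm{OCP}(d,T)$ has a solution. If $\Phi$ is continuous and bounded below, then $J+\Phi(D)$ has a minimizer among the transfers on $[0,T]$.*

*Proof.* By (A2), $\frac{d}{dt}\log(1+|v|^2)\le2C_0|y|^2$, so $v$ is bounded in terms of $M$. Then (3) gives $\big|\frac d{dt}|v|^2\big|\le C|y|^2$. Since $|v|^2\le\mathcal E(I)$ somewhere in $I$, we obtain (5).

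Minimizing sequences are thus bounded in $H^1\times L^2$. Along a subsequence, $v$ converges uniformly and $u$ weakly. The dynamics and $D$ pass to the limit because they are affine in $u$, and $J$ is lower semicontinuous because $\ell$ is convex in $u$. ∎

Let $\mu$ denote Lebesgue measure. By (A1), optimal solutions satisfy
$$\mu\{t:|y(t)|>\varepsilon\}\le \frac{V_T(d)}{c_0\varepsilon^2}. \tag{6}$$
This is the measure-based turnpike estimate of [6]. The rest-to-rest version of the pointwise notion from [5, 6] is as follows.

**Definition 5 (Hyperbolic velocity turnpike).** The OCP has a *hyperbolic velocity turnpike* if, for every bounded $K\subset\mathbb R^p$, there are $C,\bar\nu,T_0$ such that all optimal solutions with $d\in K$ and $T\ge T_0$ satisfy $|y(t)|\le C/T$ for almost all $t\in[\bar\nu,T-\bar\nu]$. □

## 3 Delayed Start of Optimal Transfers

Hypothesis (7) below says that, once displacement is given a price, one extra unit of time at each end saves at most $\delta$. No adjoint variables are used, so abnormal optimal solutions need not be excluded.

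**Lemma 6 (Delayed start).** *For every $M$ there is $C$ with the following property. Let $y$ be a transfer on $[0,T]$ with $J(y)\le M$, and let $\lambda\in\mathbb R^p$, $|\lambda|\le M$, and $\delta\ge0$. Suppose that all transfers $y'$ on $[-1,T+1]$ satisfy*
$$J(y')\ge J(y)+\lambda\cdot\Delta-M|\Delta|^2-\delta,\qquad \Delta:=D(y')-D(y). \tag{7}$$
*Then*
$$\mathcal E([0,t])+\mathcal E([T-t,T])\le Ce^{Ct}\delta\qquad\text{for }0\le t\le T. \tag{8}$$

*Proof.* The total energy is at most $M/c_0$, and the case $\delta=0$ follows by a limit. So we may assume that $\delta$ is small and positive.

First, precede $y$ by a connecting arc on $[-1,0]$ from $0$ to $0$, with an arbitrary $\eta\in X$ of norm $\sqrt\delta$. Its cost is $O(\delta)$ and, by (4), its displacement is $\eta+O(\delta)$. Then (7) gives $\lambda\cdot\eta\le C\delta$, so $|\Pi\lambda|\le C\sqrt\delta$.

Put $L=\ell-N_{\lambda-\Pi\lambda}$. By (4) and Young's inequality, (7) implies
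$$\int L(y)\,dt-\int L(y')\,dt\le C(|\Delta|^2+\delta). \tag{9}$$
For bounded $v$ we also have
$$c|u|^2-C|v|^2\le L(y)\le C|y|^2. \tag{10}$$

Now fix $t\in[0,T]$ and $\tau\in(0,1]$. The constants below are independent of $\tau$ until $\tau$ is chosen. Set
$$a=\mathcal E([0,t]),\qquad b=\int_t^{t+\tau}|u|^2\,ds,\qquad r^2=a+\tau b,\qquad I=[t-1,t+\tau].$$
By (5), $|v|\le C\sqrt a$ on $[-1,t]$. Since $\int_t^{t+\tau}|u|\le\sqrt{\tau b}$, Gronwall's inequality gives $|v|\le Cr$ on $I$. Hence also $\int_I|y|\le Cr$.

As $b\le M/c_0$, the number $r$ is as small as we wish if $a\le a_0$ and $\tau\le\tau_0$ for suitable $a_0,\tau_0>0$. In that case define $y'$ by changing $y$ on $I$ only:

- On $[t,t+\tau]$, use the input zero and solve backwards from $v(t+\tau)$.
- On $[t-1,t]$, use a connecting arc from $v(t-1)$ to the resulting value $v'(t)$.

Then $|y'|\le Cr$ on $I$, and therefore $|\Delta|\le Cr$. Inequalities (9) and (10) yield
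$$cb\le C(r^2+\delta)=C(a+\tau b+\delta).$$
Fix $\tau\le\tau_0$ so small that the term $C\tau b$ can be absorbed. Then $b\le C(a+\delta)$, and so
$$\mathcal E([0,t+\tau])+\delta\le C\big(\mathcal E([0,t])+\delta\big).$$
This inequality is trivial if $a>a_0$, since the total energy is bounded. Iterating it from $t=0$ bounds the first term of (8). The same construction with the direction of time reversed bounds the second. ∎

**Theorem 7 (Generic targets have no incoming or leaving arc).** *Let Assumption 1 hold and let (1) be underactuated. Suppose that $W$ is finite and continuous on an open set $\Omega\subseteq\mathbb R^p$. Then for every $d$ in a residual subset of $\Omega$ there is $c>0$ such that any optimal solutions $y_T$ of $\mathrm{OCP}(d,T)$ satisfy, for every $R>0$,*
$$\lim_{T\to\infty}\int_{[0,R]\cup[T-R,T]}|y_T|^2\,dt=0,\qquad \liminf_{T\to\infty}\int_R^{T-R}|v_T|^2\,dt\ge c. \tag{11}$$
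*In particular, no estimate $|v_T(t)|\le\psi(t)+\psi(T-t)+o(T^{-1/2})$ with $\psi\in L^2(1,\infty)$ holds uniformly on $[1,T-1]$.*

*Proof.* Let $d_0\in\Omega$ and $\Phi=M|\cdot-d_0|^2$. Since $W\ge0$, for large $M$ the function $W+\Phi$ attains its global minimum $m_*$ at a point $d_*\in\Omega$ with $|d_*-d_0|^2\le W(d_0)/M$. The points $d_*$ obtained in this way are dense in $\Omega$.

Every transfer $y'$ satisfies $J(y')+\Phi(D(y'))\ge m_*$. Hence every solution of $\mathrm{OCP}(d,T)$ satisfies (7) with
$$\lambda=-\nabla\Phi(d),\qquad\delta=V_T(d)+\Phi(d)-m_* .$$
As $T\to\infty$, this $\delta$ tends to $W(d)+\Phi(d)-m_*$, which tends to zero as $d\to d_*$. Moreover, $|\lambda|$ and $W(d)$ are bounded for $d$ near $d_*$.

For $j\in\mathbb N$, let $\Omega_j$ be the set of $d\in\Omega$ with
$$\limsup_{T\to\infty}\ \sup_{y\text{ optimal}}\mathcal E([0,j]\cup[T-j,T])<1/j .$$
By Lemma 6, $\Omega_j$ contains a neighborhood of every $d_*$. Thus $\bigcap_j\Omega_j\setminus X$ is residual in $\Omega$, and its elements satisfy the first part of (11).

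For such $d$, choose $\lambda\in X^\perp$ with $\lambda\cdot d>0$. By (4), $\lambda\cdot d\le C\|v_T\|_2\|y_T\|_2\le C\|v_T\|_2$ for large $T$. This gives the second part of (11). The excluded estimate would imply $c\le6\int_R^\infty\psi^2$ for all $R\ge1$, which is impossible. ∎

## 4 Interior Maneuvers and Dissipativity

We now show that the delay can be proportional to the horizon. Fix $\lambda\in X^\perp$ and write $N=N_\lambda$ and $Z=\lambda\cdot D$. Let $\ell_2,N_2$ be the quadratic Taylor terms of $\ell,N$ at the origin, extended to Hermitian forms. The harmonic motions of the linearized system with frequency $\omega$ form the space
$$Y_\omega=\{(v,u)\in\mathbb C^{n+m}: i\omega v=Av+Bu\}.$$

**Definition 8 (Efficient maneuver).** The *efficiency of infinitesimal oscillations* is
$$\kappa(\lambda)=\sup\{N_2(w)/\ell_2(w):\ \omega\in\mathbb R,\ w\in Y_\omega\setminus\{0\}\}.$$
A transfer is an *efficient maneuver* if $\lambda\cdot D>\kappa(\lambda)J$ for some $\lambda\in X^\perp$. □

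For large $|\omega|$ we have $|v|\le C|u|/|\omega|$ on $Y_\omega$. Since $N_2$ has no term quadratic in $u$, the quotient tends to zero as $|\omega|\to\infty$. Therefore $0\le\kappa<\infty$, and the supremum is attained if $\kappa>0$.

**Lemma 9 (Frequency estimate).** *Let $y$ be a transfer with $\|v\|_\infty\le1$ and unitary Fourier transform $\hat y$. There is $w\in L^2$ with $w(\omega)\in Y_\omega$ and*
$$\|\hat y-w\|_2\le C\|v\|_\infty\|y\|_2,\qquad \Big|J-\int\ell_2(w)\,d\omega\Big|+\Big|Z-\int N_2(w)\,d\omega\Big|\le C\|v\|_\infty\|y\|_2^2 . \tag{12}$$
*If $\sigma>0$ and $\sigma\kappa<1$, there are $\rho,c>0$ such that all transfers with $\|v\|_\infty\le\rho$ satisfy*
$$J-\sigma'Z\ge c\|y\|_2^2\qquad\text{for }0\le\sigma'\le\sigma. \tag{13}$$

*Proof.* By (3), $r=\dot v-Av-Bu$ satisfies $\|r\|_2\le C\|v\|_\infty\|y\|_2$. Moreover, $[\,i\omega-A,\,-B\,]\hat y=\hat r$. By (A3), this matrix has a right inverse that is bounded uniformly in $\omega$. So the orthogonal projection $w(\omega)$ of $\hat y(\omega)$ onto its kernel $Y_\omega$ satisfies the first estimate.

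By (A1), $|\ell-\ell_2|+|N-N_2|\le C|v||y|^2$. Together with Plancherel's theorem, this gives the second estimate. Finally, $\ell_2-\sigma'N_2\ge(1-\sigma\kappa)c_0|\cdot|^2$ on every $Y_\omega$, and (13) follows for small $\rho$. ∎

**Theorem 10 (Interior maneuvers).** *Let Assumption 1 hold and suppose that an efficient maneuver exists. Then there are $\epsilon,\rho,c,C,T_0>0$ and a bounded family $(d_T)_{T\ge T_0}$ with $V_T(d_T)\le C$ such that every solution of $\mathrm{OCP}(d_T,T)$ satisfies*
$$|v(t)|\le Ce^{-cT}\ \text{ on }[0,\epsilon T]\cup[(1-\epsilon)T,T],\qquad \max_{[\epsilon T,(1-\epsilon)T]}|v|\ge\rho . \tag{14}$$
*An efficient maneuver exists whenever (1) is underactuated and the second derivatives of $f$ and $h$ vanish at the origin. The latter holds in particular if $f$ and $h$ are odd in $y$.*

*Proof.* In the situation of the last assertion, $N_2=0$, so $\kappa(\lambda)=0$ for all $\lambda\in X^\perp$. By (A4), some such $\lambda$ and some transfer satisfy $\lambda\cdot D>0$. This transfer is an efficient maneuver.

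*Step 1: choice of the targets.* Let $y_0$ be an efficient maneuver for $\lambda$. Choose $\sigma>0$ with $J(y_0)<\sigma Z(y_0)$ and $\sigma\kappa<1$, and let $\rho$ be as in Lemma 9. Let $\phi\in C^2(\mathbb R)$ be concave and non-decreasing, with $\phi(z)=z$ for $z\le Z(y_0)$ and $\phi$ constant for large $z$. Put
$$F=J-\sigma\phi(Z),\qquad P_T=\min\{F(y):y\text{ is a transfer on }[0,T]\}.$$
For large $T$ we have $P_T\le F(y_0)<0$. Let $d_T$ be the displacement of a minimizer. Every solution $y$ of $\mathrm{OCP}(d_T,T)$ then minimizes $F$. Fix such a $y$.

From $F(y)<0$ we get $J(y)\le\sigma\sup\phi$. Since $\phi(z)\le z$, we also get $J(y)-\sigma Z(y)<0$. Hence (13) forces
$$\|v\|_\infty>\rho. \tag{15}$$
Put $\sigma'=\sigma\phi'(Z(y))\in[0,\sigma]$ and $L=\ell-\sigma'N$. By Taylor's formula, all transfers $y'$ satisfy
$$F(y')-F(y)\le\int L(y')\,dt-\int L(y)\,dt+C|Z(y')-Z(y)|^2. \tag{16}$$

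*Step 2: decay on intervals of small energy.* Let $I=[a,b]\subseteq[0,T]$ satisfy $|I|\ge2$ and $\mathcal E(I)\le e_0$, where $e_0$ is a small constant. By (5), $\beta:=|v(a)|^2+|v(b)|^2\le C\mathcal E(I)$.

Define $y'$ by replacing $y|_I$ with a connecting arc to $0$, a rest phase, and a connecting arc to $v(b)$. By (4), $|Z(y')-Z(y)|\le C\mathcal E(I)$. Minimality and (16) give
$$\int_IL(y)\,dt\le C\beta+C\mathcal E(I)^2 .$$
On the other hand, attaching two connecting arcs to $y|_I$ produces a transfer whose velocity is bounded by $C\sqrt{e_0}\le\rho$. So (13) gives
$$c\,\mathcal E(I)\le\int_IL(y)\,dt+C\beta .$$
For sufficiently small $e_0$, these two inequalities imply $\mathcal E(I)\le C\beta$.

Apply this to the subintervals $[a+r,b-r]$. The function $g(r)=\mathcal E([a+r,b-r])$ satisfies $g\le-Cg'$ for almost all $r\le|I|/2-1$. Consequently,
$$g(r)\le Ce^{-cr}\qquad\text{for }0\le r\le|I|/2. \tag{17}$$
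This bound is trivial if $|I|<2$ and $\mathcal E(I)\le e_0$. By the Cauchy–Schwarz inequality, it implies $\int_I|y|\le\sum_{0\le j\le|I|/2}\sqrt{2g(j)}\le C$.

*Step 3: extra time is almost worthless.* Since $J(y)\le C$, we can partition $[0,T]$ into at most $k_0$ intervals of energy at most $e_0$, with $k_0$ independent of $T$. Step 2 gives $|d_T|\le C\|y\|_1\le C$.

One of these intervals has length at least $T/k_0$. By (17), its central subinterval of length $3$ has energy at most $Ce^{-cT}$. Replace this piece by a connecting arc, which has length $1$. The result is a transfer of duration $T-2$, and $J$ and $Z$ change by at most $Ce^{-cT}$. Hence $P_{T-2}\le P_T+Ce^{-cT}$ for all large $T$. Replacing $T$ by $T+2$ gives
$$P_T-P_{T+2}\le\delta:=Ce^{-cT}.$$

*Step 4: conclusion.* Every transfer $y'$ on $[-1,T+1]$ satisfies $F(y')\ge P_{T+2}\ge F(y)-\delta$. By (16) and (4), hypothesis (7) holds with the price $\sigma'\lambda$ and with $M$ independent of $T$. Lemma 6 and (5) give
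$$|v(t)|^2\le C\exp\big(C\min\{t,T-t\}-cT\big).$$
For small $\epsilon$, this is the first part of (14). The second part then follows from (15) for large $T$. ∎

**Remark 11.** By (6), these solutions have the measure-based velocity turnpike property uniformly in $T$. Yet their velocity does not tend to zero uniformly outside any boundary layers of width $o(T)$. Under the hypotheses of Theorem 10, the measure-based conclusion of [6] therefore has no pointwise strengthening that is uniform on bounded sets of targets. □

## 5 Hyperbolic Turnpikes and Full Actuation

**Theorem 12 (Gap in the turnpike rate).** *Let Assumption 1 hold.*

*(i) If (1) is fully actuated, then for every bounded $K\subset\mathbb R^p$ there are $C,T_0$ such that, for $d\in K$ and $T\ge T_0$, $\mathrm{OCP}(d,T)$ is feasible and all its solutions satisfy $\|y\|_\infty\le C/T$.*

*(ii) If (1) is underactuated, then for every $\theta\in(0,1)$ there are $\gamma\in(0,1)$, $c,T_0>0$, and a bounded family $(d_T)_{T\ge T_0}$ such that $\mathrm{OCP}(d_T,T)$ is feasible and all its solutions satisfy*
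$$\max_{[T^\gamma,\,T-T^\gamma]}|v|\ge c\,T^{-1/2-\theta}.$$

*Proof of (ii).* By (A4), choose $\lambda\in X^\perp$ such that some transfer has $Z>0$. If $\kappa=0$, this transfer is an efficient maneuver, and Theorem 10 gives the claim. So let $\kappa>0$. The form $Q=\ell_2-N_2/\kappa$ is non-negative on every $Y_\omega$, and it vanishes at some $w_0\in Y_{\omega_0}\setminus\{0\}$. If $\omega_0=0$, we may take $w_0$ real.

*Step 1: choice of the targets.* Put $s=T^{-\theta}$ and $\Lambda=\lceil1/s\rceil$. The function $y^0(t)=s^{3/2}\operatorname{Re}(e^{i\omega_0t}w_0)$ solves the linearized equation. For some constant $c_1>0$,
$$\int_0^\Lambda\ell_2(y^0)\,dt=c_1s^2+O(s^3),\qquad\int_0^\Lambda Q(y^0)\,dt=O(s^3).$$
Apply Lemma 3(b) on each unit interval, and add a connecting arc at each end. The corrections and Taylor remainders contribute $O(\Lambda s^{9/2})$ to $J$ and $Z$, and the two arcs contribute $O(s^3)$. For large $T$, we obtain a transfer of duration $\Lambda+2\le T$ with
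$$J=c_1s^2+O(s^3),\qquad J-Z/\kappa=O(s^3),\qquad|D|\le C\sqrt s .$$
Let $d_T$ be its displacement.

A solution $y$ of $\mathrm{OCP}(d_T,T)$ has the same $Z$ and no larger $J$. Hence $\|y\|_2\le Cs$. Moreover, $\|v\|_\infty\le Cs$ by (5), and $\|v\|_2\ge cs$ by (4). With $w$ from Lemma 9, we get
$$\|\hat y-w\|_2\le Cs^2,\qquad\int Q(w)\,d\omega\le Cs^3. \tag{18}$$

*Step 2: concentration in frequency.* Choose $G$ such that $A+BG$ is Hurwitz, and put $H(\omega)=(i\omega-A-BG)^{-1}B$. The bounded rational matrix
$$\Gamma(\omega)=\begin{pmatrix}H(\omega)\\ \mathrm{Id}+GH(\omega)\end{pmatrix}$$
maps $\mathbb C^m$ onto $Y_\omega$. The matrix $\Gamma^*Q\Gamma$ is bounded and positive semidefinite. Its limit at infinity is positive definite, because $N_2(0,u)=0$.

Its determinant is thus a rational function with a positive limit at infinity. It has a finite set $\Sigma$ of real zeros, each of order at most some $k\ge1$. The smallest eigenvalue is at least a constant times the determinant, so
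$$Q(\xi)\ge c\min\{1,\operatorname{dist}(\omega,\Sigma)\}^k|\xi|^2\qquad\text{for }\xi\in Y_\omega .$$
Let $U$ be the $s^{1/(2k)}$-neighborhood of $\Sigma$. Then (18) gives $\|\hat y\|_{L^2(\mathbb R\setminus U)}\le Cs^{5/4}$.

*Step 3: spreading in time.* Split $y=y_1+y_2$ with $\hat y_1=\mathbf 1_U\hat y$. Then
$$\|y_1\|_\infty\le C\mu(U)^{1/2}\|y\|_2\le Cs^{1+1/(4k)},\qquad\|y_2\|_2\le Cs^{5/4}.$$
Take $\gamma=\theta/(4k)$. The two boundary layers of width $T^\gamma$ have total length $2s^{-1/(4k)}$, so the $L^2$-norm of $y$ on them is $o(s)$. Hence $\int_{T^\gamma}^{T-T^\gamma}|v|^2\,dt\ge cs^2$ for large $T$, which proves (ii).

*Proof of (i).* Now $\Pi$ is the identity. For large $T$, concatenate $\lfloor T\rfloor$ connecting arcs from $0$ to $0$ with $\eta=d/\lfloor T\rfloor$. This gives $V_T(d)\le C/T$. Let $y$ be optimal. By (5), $\|v\|_\infty\le CT^{-1/2}$.

All but at most $T/8$ of the intervals $[j,j+1]\subseteq[0,T]$, $j\in\mathbb N_0$, have energy at most $C/T^2$. Call these intervals *cheap*. On a cheap interval, both $v$ and the displacement are $O(1/T)$.

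Let $I=[a,b]\subseteq[0,T]$ with $2\le|I|\le T/4$. Put $\beta=|v(a)|^2+|v(b)|^2$ and $\eta=\int_Ih\,dt$. Then
$$|\eta|\le C\sqrt{|I|\,\mathcal E(I)}\le C_1 .$$
Replace $y|_I$ by a connecting arc to $0$, a rest phase, and a connecting arc to $v(b)$. This removes the displacement $\eta$.

To restore it, choose $j_0=\lceil|\eta|T/(4C_1)\rceil$ cheap intervals outside $I$, which is possible for large $T$. On each of them, use a connecting arc with the same end values of $v$ and with the displacement increased by $\eta/j_0=O(1/T)$. Each such arc costs $O(T^{-2})$. By optimality,
$$c_0\,\mathcal E(I)\le C\beta+Cj_0T^{-2}\le C\big(\beta+|\eta|/T+T^{-2}\big).$$
Young's inequality gives $\mathcal E(I)\le C(\beta+|I|/T^2)$.

Fix $t\in[0,T]$ and apply this to $I=[t-r,t+r]\cap[0,T]$. Since $v(0)=v(T)=0$, the function $g(r)=\mathcal E([t-r,t+r])$ satisfies
$$g(r)\le C_2\big(g'(r)+r/T^2\big)\qquad\text{for almost all }r\in[2,T/8].$$
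Multiplying by $e^{-r/C_2}$ and integrating yields $g(2)\le C/T^2$. By (5), $\|v\|_\infty\le C/T$.

It remains to bound $u$ pointwise. On any unit subinterval, $y$ has $L^2$-norm $O(1/T)$ and minimizes the cost for its end values of $(q,v)$. There, the derivative of the endpoint map with respect to $u\in L^2$ is close to the one at the origin. So it has a uniformly bounded right inverse, and its components are represented by uniformly bounded functions.

The $L^2$-gradient of the cost equals $\ell_u(y(\cdot))$ up to a term of sup-norm at most $C\|\ell_v(y)\|_{L^1}\le C/T$. Hence the Lagrange multiplier is $O(1/T)$, and the multiplier rule gives $|\ell_u(y(t))|\le C/T$ almost everywhere. Since $|\ell_u|\ge2c_0|u|-C|v|$, the claim follows. ∎

Taking $\theta<1/2$ gives the announced characterization.

**Corollary 13.** *Under Assumption 1, the rest-to-rest OCP for the mechanical system (2) has a hyperbolic velocity turnpike if and only if $\operatorname{rank}f_u(0,0)=n$.* □

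## 6 Illustrative Examples

All examples use the stage cost $\ell=\frac12(|v|^2+u^2)$ of [5, 6], with a scalar input.

**Two masses with a nonlinear damper.** A force acts on the first mass, and the second is subject to viscous friction. With $g(s)=s+s^3$, let
$$\dot q=v,\qquad \dot v_1=u-g(v_1-v_2),\qquad\dot v_2=g(v_1-v_2)-v_2 .$$
This system has the form (2), and it is odd and underactuated. Condition (A1) is clear, (A2) follows from $v\cdot f\le v_1u$, and (A3) follows from $B=(1,0)^\top$ and $AB=(-1,1)^\top$.

For (A4), let $\psi\ge0$ be a smooth, even, nonzero function of compact support. Since $g$ is a diffeomorphism, $v_2=\alpha\psi$ determines a transfer. Its displacement satisfies
$$d_2=\alpha\int\psi,\qquad 2d_2-d_1=\int(v_1-v_2)^3=\alpha^3\int(\psi^3+3\psi\dot\psi^2)+O(\alpha^5).$$
For small $\alpha>0$, the amplitudes $\alpha$ and $2\alpha$ give independent displacements. Hence Theorem 10 applies.

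**The exponent $1/2$.** Let $\dot v=u$ and $\dot q=v^2$, so that $X=\{0\}$. For $d\ge0$, Wirtinger's inequality shows that the optimal velocities are $\pm\sqrt{2d/T}\sin(\pi t/T)$. Thus, in the class (1), the number $1/2$ in Theorem 12(ii) cannot be lowered.

**Location of the maneuver for fixed targets.** Finally, let
$$\dot v=u,\qquad\dot q_1=v,\qquad\dot q_2=v^3, \tag{19}$$
so that $X=\mathbb R\times\{0\}$. Let $\psi$ be as above. Following $\psi$ by $-\frac12\psi(\cdot/8)$ moves only $q_1$, and following it by $-\frac12\psi(\cdot/2)$ moves only $q_2$. Scaling the amplitudes gives $W(d)\le C(d_1^2+|d_2|^{2/3})$. Since $W$ is subadditive, it is continuous. So Theorems 7 and 10 both apply.

Here the delay can be computed. Case (i) below resembles the location of spikes in least-energy solutions of semilinear Dirichlet problems [11].

**Proposition 14.** *For system (19), fix $d$ with $d_2>0$ and put $a=(15d_2/32)^{1/3}$. For large $T$, every optimal velocity $v_T$ has a unique maximum point $t_T$, and $v_T(t_T+t)\to a\operatorname{sech}^2(t/2)$ locally uniformly as $T\to\infty$.*

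*(i) If $d_1>4a$, then $t_T=T/2$ for all large $T$.*

*(ii) If $d_1<4a$, then $\min\{t_T,T-t_T\}=\log T+O(1)$.*

*Proof.* Write $v=v_T$. The constraint gradients $1$ and $3v^2$ are independent. So $v$ is analytic, and there are multipliers with
$$\ddot v=v-\lambda_1-3\lambda_2v^2,\qquad \dot v^2=v^2-2\lambda_1v-2\lambda_2v^3+\dot v(0)^2. \tag{20}$$

*Multipliers.* The cost is bounded, and $d_2\le\|v\|_2^2\max v$. Hence $\max v\ge c$ and, by (5), $J\ge c$. Testing the first equation in (20) with $v$ and with $\sin(\pi t/T)$ gives
$$2J=\lambda_1d_1+3\lambda_2d_2,\qquad T|\lambda_1|\le C(\sqrt T+|\lambda_2|).$$
Therefore $\lambda_1\to0$, and $c\le\lambda_2\le C$ for large $T$.

*Shape.* Suppose that $\{v>0\}$ has at least two components. Then so does $\{v>r\}$ for a small regular value $r>0$. Cut out one component and reinsert it directly after another. This preserves the cost and the constraints, so it gives an optimal solution with a corner, which is impossible. The same argument applies to $\{v<0\}$.

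Thus $v$ consists of one positive lobe and at most one negative lobe. By the reversibility of (20), each lobe is symmetric and strictly monotone on each half. If there is no negative lobe, then $t_T=T/2$.

Suppose that there is a negative lobe, with minimum value $v_*$. The second equation in (20) gives $(v_*-\lambda_1)^2+\dot v(0)^2\le\lambda_1^2$. Hence
$$\lambda_1<0,\qquad|v_*|\le2|\lambda_1|,\qquad|\dot v(0)|\le|\lambda_1| . \tag{21}$$
On the positive lobe, it follows that
$$(1-2\lambda_2v)(v^2+2|\lambda_1|v)\le\dot v^2\le(v+|\lambda_1|)^2 .$$
The time spent above the level $1/(4\lambda_2)$ is bounded, because the cost is. Below that level we integrate $dt=dv/|\dot v|$. This shows that the positive lobe has half-length
$$\min\{t_T,T-t_T\}=\log(1/|\lambda_1|)+O(1), \tag{22}$$
and that $v\le Ce^{-|t-t_T|/\sqrt2}$ on it.

*Profile.* In both cases the length of the positive lobe tends to infinity. Along subsequences, $\lambda_2\to\lambda_*>0$, and $v(t_T+\cdot)$ converges locally uniformly to a nonzero $H^1$-solution of $\ddot v=v-3\lambda_*v^2$ with its maximum at $0$. This solution is $a'\operatorname{sech}^2(t/2)$ with $a'=1/(2\lambda_*)$.

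Let $v_\pm$ denote the positive and negative parts of $v$. Monotonicity gives $v_+^2\le C/(1+|t-t_T|)$, so $\int v_+^3\to\frac{32}{15}a'^3$ by dominated convergence. By (21), $\int v_-^3\to0$. Hence $a'=a$.

*Location.* We have $\int a\operatorname{sech}^2(t/2)\,dt=4a$. Along any sequence of solutions without a negative lobe, Fatou's lemma gives $d_1\ge4a$. Along any sequence with a negative lobe, the exponential bound gives $\int v_-\to4a-d_1$, so $d_1\le4a$. This proves (i), and it shows that in case (ii) there is a negative lobe for all large $T$.

Let $T_-$ be the length of that lobe. Integrating the first equation in (20) over it and using (21) gives $|\lambda_1|T_-\to4a-d_1>0$. So $|\lambda_1|\ge c/T$, and (22) gives $T-T_-=O(\log T)$. Hence $|\lambda_1|T\to4a-d_1$, and (22) yields (ii). ∎

Thus, for fixed targets, both a logarithmic delay and a delay of half the horizon occur on open sets.

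## 7 Conclusions

Under Assumption 1, the hyperbolic velocity turnpike of the double integrator extends, for rest-to-rest problems, exactly to the fully actuated systems. Underactuation excludes every uniform rate $T^{-\alpha}$ with $\alpha>1/2$. For odd dynamics it excludes every uniform pointwise rate, although the measure-based turnpike persists.

Our arguments rely on the Kalman condition for the velocity dynamics, on translation symmetry, and on the absence of constraints. They do not cover undamped underactuated vehicles such as the hovercraft in [5], whose linearized velocity dynamics are not controllable. We also leave open whether the loss $\theta$ in Theorem 12(ii) can be removed.
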